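# Solving ASTRAL's default optimization problem in Õ(nk³) time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Given $k$ gene trees on $n$ species, ASTRAL finds a tree of maximum quartet score among the binary trees whose bipartitions lie in a prescribed set. In default mode, the gene trees contain every species and supply these bipartitions. The original time bound for this mode was $O(n^4k^3)$, and the best later bound in terms of the input size $nk$ is $O((nk)^{2.726})$.

**Results:** We solve the default problem exactly and deterministically in $O(nk^3\log^3 n)$ time, which is near-linear in $n$ for fixed $k$. Together with a second algorithm for large $k$, this gives $O((nk)^{2.2}\log^3 n)$ time with schoolbook arithmetic. The bound becomes $O((nk)^{2.06})$ with published matrix multiplication algorithms, and $O((nk)^{2.031})$ with those of recent preprints. We show that the search space has only $O(nk^2)$ tripartitions, which is tight for $2\le k\le n$, and that all of them can be visited by moving $O(nk^2\log^2 n)$ species in total. The algorithms also accept incomplete or unresolved gene trees when the allowed bipartitions are supplied by trees on the full species set.

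## 1 INTRODUCTION

Incomplete lineage sorting makes gene trees disagree with the species tree. Under the multi-species coalescent, the species tree can nevertheless be estimated consistently by maximizing the number of quartet trees shared with the gene trees. This optimization is NP-hard (Lafond and Scornavacca, 2019). ASTRAL (Mirarab *et al.*, 2014) therefore searches only the trees whose bipartitions belong to a set $\mathcal X$. Theorem 1 of that paper solves the constrained problem in $O(n^2x^2k)$ time, where $x=|\mathcal X|$. This is $O(n^4k^3)$ when $\mathcal X$ is taken from the gene trees.

The bound has been lowered twice. ASTRAL-II (Mirarab and Warnow, 2015) weighs a tripartition in $O(nk)$ time and so runs in $O(nkx^2)$ time. Kane and Tao (2017) proved that $\mathcal X$ allows only $O(x^{1.726})$ tripartitions, and that their exponent is optimal for general set systems. ASTRAL-III (Zhang *et al.*, 2018) uses this to obtain $O(nk\,x^{1.726})$ time, or $O((nk)^{2.726})$ when $x=O(nk)$. An earlier algorithm of Bryant and Steel (2001) takes $O(n^4x+n^2x^2)$ time from a table of quartet weights, which is $O(n^5k+n^4k^2)$ in default mode. Other scalable quartet methods, such as those of Han and Molloy (2023) and Arasti and Mirarab (2023), are heuristics that need not find the constrained optimum.

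However, these bounds do not use the fact that the default set $\mathcal X$ is a union of $k$ trees. We show that this fact limits the number of tripartitions to $O(nk^2)$. More importantly, it forces the tripartitions to lie close to one another, so that their weights can be updated instead of recomputed. In default mode, the exponent of $n$ for fixed $k$ falls from $2.726$ to $1$, up to logarithmic factors. The exponent of the input size falls from $2.726$ to $2.2$, and below $2.06$ with fast matrix multiplication.

Several of our tools are known. Counting quartets under leaf recolouring comes from quartet distance algorithms (Brodal *et al.*, 2004, 2013), and Arasti and Mirarab (2023) applied it to tree search. Our version uses the weighted path decomposition of Sleator and Tarjan (1983). Representing clusters by intervals is due to Day (1985), and our precomputed tables are in the spirit of Bryant and Steel (2001). Björklund and Lingas (2001) used a spanning tree of small Hamming length to share work between similar vectors. Our count of tripartitions resembles the triangle bound of Chiba and Nishizeki (1985) for graphs of small arboricity. The main new step is the proof that the allowed tripartitions always have a short spanning tree (Lemmas 3 and 4).

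## 2 APPROACH

Let $S$ be a set of $n\ge4$ species. Input trees are unrooted and have no vertices of degree two. A tree *displays* $aa'|bb'$ if these are four distinct leaves and some edge separates $a,a'$ from $b,b'$. We study the Maximum Quartet Support Species Tree (MQSST) problem in the following form.

- Input: $k$ gene trees, each on a subset of $S$ and not necessarily binary, and a set $\mathcal X$ of $x$ bipartitions of $S$ that includes the trivial ones.
- Output: a binary tree $T$ on $S$ with all bipartitions in $\mathcal X$ and with maximum score, or a report that no such tree exists. The score is the number of pairs consisting of a gene tree and a quartet tree displayed by both it and $T$.

We say that $\mathcal X$ is *given by $p$ guide trees* if the input includes trees $H_1,\dots,H_p$ on $S$ whose bipartitions together form $\mathcal X$. In *default mode* the gene trees all have leaf set $S$ and are the guide trees, so $p=k$.

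Fix $r\in S$. A *side* is either part of a bipartition in $\mathcal X$, and a *cluster* is a side that does not contain $r$. There are $x$ clusters. A tripartition of $S$ is *allowed* if its three parts are sides. Allowed tripartitions correspond bijectively to *divisions*, that is, pairs of disjoint clusters $B,C$ whose union $D$ is a cluster. We always name the parts so that $|B|\le|C|$, breaking ties by a fixed rule.

We keep the dynamic program of Mirarab *et al.* (2014). The weight $W(A|B|C)$ counts, over all gene trees, the displayed quartet trees $uu'|vv'$ that have $u,u'$ in one part and $v,v'$ one in each of the other two. Put $V(\{a\})=0$ and

$$V(D)=\max_{(B,C)\text{ dividing }D}\big(V(B)+V(C)+W(S-D\,|\,B\,|\,C)\big),$$

where an empty maximum is $-\infty$. A quartet tree displayed by a binary tree is counted at exactly two of its vertices, and no other quartet tree is counted. Hence $V(S-\{r\})$ is twice the optimum, and backtracking gives an optimal tree. Once the divisions and their weights are known, this takes linear time in the number of clusters and divisions.

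It remains to list and weigh the divisions. Let $w(a,a',b,b')$ be the number of gene trees displaying $aa'|bb'$; it is zero unless the four species are distinct. For arbitrary $P,Q\subseteq S$, define

$$F(P,Q)=\sum_{a,a'\in P}\ \sum_{b,b'\in Q}w(a,a',b,b')=F(Q,P).$$

For a tripartition $(A|B|C)$, the quantity $F(A,B\cup C)-F(A,B)-F(A,C)$ is four times the contribution to $W$ of the quartet trees with two leaves in $A$. Therefore

$$\begin{aligned}4W(A|B|C)={}&F(A,S-A)+F(B,S-B)+F(C,S-C)\\&-2F(A,B)-2F(A,C)-2F(B,C).\end{aligned}\tag{1}$$

Every argument of $F$ in (1) is a side.

Our algorithms first list the divisions. They then construct a walk through all of them in which few species change parts, and maintain the six terms of (1) along this walk. The first algorithm spends $O(k\log n)$ time per change. The second spends $O(n)$ time per change, after computing some tables.

We work on a word RAM with words of logarithmic length. Call $\mu\in[3,4]$ *admissible* if an $n\times n$ and an $n\times n^2$ integer matrix with word-sized entries can be multiplied in $O(n^\mu)$ time. Schoolbook multiplication gives $\mu=4$. More generally, any $\mu$ above the rectangular exponent $\omega(1,1,2)$ in characteristic zero is admissible: one clears denominators in a bilinear algorithm and applies it recursively. Le Gall and Urrutia (2018) proved $\omega(1,1,2)\le3.251640$. Building on OpenAI (2026), the preprint of Uznański (2026) gives $\omega(1,1,2)\le25/8$; see also Amanov *et al.* (2026).

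**THEOREM 1.** *Suppose that $\mathcal X$ is given by $p$ guide trees, and let $\mu$ be admissible. Then MQSST can be solved deterministically within each of the time bounds*

$$\text{(a)}\quad O(np^3+np^2k\log^3n),$$

$$\text{(b)}\quad O\big(n^2p^2\log^2n+(n+k+p)\,n^\mu\log n\big).$$

*In default mode it can be solved in time*

$$O\big(\min\{nk^3,\ n^2k^2+kn^\mu\}\log^3n\big),$$

*which is $O((nk)^\theta\log^3n)$ for $\theta=(3\mu-1)/(\mu+1)$.*

The three sources of $\mu$ give $\theta=2.2$, $\theta<2.06$ and $\theta<2.031$, respectively. Bound (a) uses no fast matrix multiplication.

**THEOREM 2.** *If $\mathcal X$ is given by $p$ guide trees, it allows at most $px\le2np^2$ tripartitions. For $2\le p\le n$, there are $p$ binary guide trees that allow at least $\binom p2(n-2)/3$ tripartitions.*

A simpler argument improves the ASTRAL-III bound for every set $\mathcal X$ of size $O(nk)$, whether or not it comes from a few trees. Write $\mathrm{MM}(a,b,c)$ for the time to multiply an $a\times b$ by a $b\times c$ integer matrix.

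**THEOREM 3.** *For arbitrary $\mathcal X$, MQSST can be solved by an always-correct randomized algorithm in expected time $O(\mathrm{MM}(x,nk,x)+x^2\log x)$. If $x=O(nk)$, this is $O((nk)^{\omega+\varepsilon})$ for every $\varepsilon>0$, where $\omega$ is the exponent of square matrix multiplication.*

Here $\omega<2.373$ (see Le Gall and Urrutia, 2018), and the preprint of OpenAI (2026) gives $\omega\le9/4$.

## 3 RESULTS

Until the proof of Theorem 3, $\mathcal X$ is given by guide trees. Delete $r$ from each $H_i$ and root the tree at the former neighbour of $r$. The clusters of $H_i$ are then the leaf sets $L(v)$ below its vertices $v$. There are fewer than $2n$ of them, and any two are nested or disjoint.

Number the leaves of each $H_i$ in depth-first order, so that its clusters become intervals. For a nonempty set $E\subseteq S-\{r\}$, let $\mathrm{cl}_i(E)$ be the smallest cluster of $H_i$ containing $E$. The *home* $h(E)$ of a cluster $E$ is the least $i$ for which $E$ is a cluster of $H_i$. We represent $E$ by its vertex in that tree. Lowest common ancestor (LCA) queries take constant time after linear preprocessing (Bender and Farach-Colton, 2000).

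### Counting and listing the divisions

For a cluster $E\ne S-\{r\}$, let $\mathrm{up}_i(E)$ be the smallest cluster of $H_i$ that properly contains $E$.

**LEMMA 1.** *If $(B,C)$ divides a cluster $D$ of $H_i$, then $D=\mathrm{up}_i(B)$ or $D=\mathrm{up}_i(C)$.*

*Proof.* Both $\mathrm{up}_i(B)$ and $\mathrm{up}_i(C)$ lie in $D$. The first properly contains $B$, so it meets $C$ and hence meets the second. The two are therefore nested. The larger contains $B\cup C=D$. ∎

*Proof of Theorem 2.* By Lemma 1, every division consists of $E$ and $\mathrm{up}_i(E)-E$ for some cluster $E$ and index $i$. There are at most $px\le 2np^2$ such choices.

For the lower bound, place the species on a circle and number the $n$ gaps between them. For $j\le p$, let $H_j$ be the caterpillar whose leaf order is obtained by cutting the circle at gap $j$. Every arc with an end at gap $j$ is a side of $H_j$. Thus any three gaps, at least two of which are among the first $p$, cut the circle into an allowed tripartition. Different triples give different tripartitions, and there are at least $\binom p2(n-2)/3$ such triples. ∎

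**LEMMA 2.** *The divisions can be listed in $O(np^2\min\{n,p\})$ time. Within this time we also obtain every $h(E)$ and $\mathrm{cl}_i(E)$, for $E$ a cluster.*

*Proof.* For each pair $j,i$, traverse $H_j$ from the leaves upwards. At each vertex $v$, compute $\mathrm{cl}_i(L(v))$ by LCA queries. Also compute the size of $L(v)$, the sum of its leaf numbers in $H_i$, and the sum of their squares. This takes $O(np^2)$ time in total.

A cluster $E$ belongs to $H_i$ exactly when $|\mathrm{cl}_i(E)|=|E|$, which determines the homes. In that case $\mathrm{up}_i(E)$ is the parent of $E$ in $H_i$; otherwise it is $\mathrm{cl}_i(E)$.

For each of the $O(np^2)$ candidates $R=\mathrm{up}_i(E)-E$, we must decide whether $R$ is a cluster and, if so, identify it. One way is to look up its bit vector in a trie of all clusters, in $O(n)$ time.

The other way is to test each $H_m$ in constant time. Subtraction gives $c=|R|$, the sum $\sigma_1$ of the leaf numbers of $R$ in $H_m$, and the sum $\sigma_2$ of their squares. The quantity $c\sigma_2-\sigma_1^2$ is the sum of squared differences over all unordered pairs of these numbers. It is at least $c^2(c^2-1)/12$, with equality exactly when they form an interval. In that case $c$ and $\sigma_1$ determine the two ends. The interval is a cluster of $H_m$ exactly when the LCA of its ends has $c$ leaves below it.

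We use the faster of the two ways and remove duplicate divisions by radix sorting. ∎

### A short walk through the divisions

The *distance* between divisions $(B,C)$ and $(B',C')$ is $|B\triangle B'|+|C\triangle C'|$. We will show that at every scale $\delta$ the divisions fall into $O(p^2(n/\delta)\log n)$ groups of diameter $O(\delta)$.

Fix a power of two $\delta\le n$. If a cluster $E$ occupies the interval $[e,e']$ in its home tree, its *block* is

$$\beta(E)=\big(h(E),\lfloor e/\delta\rfloor,\lfloor e'/\delta\rfloor\big).$$

Two clusters in the same block differ in fewer than $2\delta$ species. These species can be listed in $O(\delta)$ time from the leaf order of the home tree.

There are $O(pn/\delta)$ blocks. Indeed, in one tree the rounded endpoints take $O(n/\delta)$ values. Two rounded pairs $(u,v)$ and $(u',v')$ cannot satisfy $u<u'<v<v'$, since the clusters would then overlap without being nested. The pairs with unequal entries are therefore the edges of an outerplanar graph on $O(n/\delta)$ vertices, and there are $O(n/\delta)$ of them.

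For a division $(B,C)$ of $D$, put $K=\mathrm{cl}_{h(D)}(C)$. Then

$$C\subseteq K\subseteq D,\qquad D-K\subseteq B.\tag{2}$$

Define the *key* of the division at scale $\delta$ to be

$$\begin{cases}0&\text{if }|D|\le8\delta,\\ (1,\beta(B),\beta(D))&\text{if }|D|>8\delta\text{ and }|D-K|\ge2\delta,\\ (2,\beta(C),\beta(D))&\text{if }|D|>8\delta\text{ and }|D-K|<2\delta.\end{cases}$$

After Lemma 2, a key can be computed in constant time.

**LEMMA 3.** *Two divisions with the same key have distance $O(\delta)$, and their differences can be listed in $O(\delta)$ time. The number of distinct keys is $O(p^2(n/\delta)\log n)$.*

*Proof.* For key $0$, all the sets involved have size at most $8\delta$ and can be listed outright. For any other key, the blocks give $D\triangle D'$ and one of $B\triangle B'$ and $C\triangle C'$. The identity $D\triangle D'=(B\triangle B')\triangle(C\triangle C')$ gives the remaining one. This proves the first assertion.

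*Keys of type 1.* Fix $\beta(B)$ and $i=h(D)$. We show that $\beta(D)$ then has only $O(1)$ possible values. Take two divisions of type 1 with these data, with sets $B,C,D,K$ and $B',C',D',K'$. We have $|B\triangle B'|<2\delta$, whereas $|B|\ge2\delta$ by (2). So $B$ meets $B'$, and the clusters $D,D'$ of $H_i$ are nested. Say $D\subseteq D'$.

Since $K'$ is also a cluster of $H_i$, one of three cases holds. In each we use $D'-K'\subseteq B'$.

- If $D\subseteq K'$, then $D'-K'\subseteq B'-B$. This contradicts $|D'-K'|\ge2\delta$.
- If $D\cap K'=\emptyset$, then $C\subseteq D'-K'\subseteq B'$, so $C\subseteq B'-B$. This contradicts $|C|\ge|B|\ge2\delta$.
- If $K'\subseteq D$, then $D'-D\subseteq B'-B$, so $|D'-D|<2\delta$.

Thus any two of the possible intervals $D$ have left ends less than $2\delta$ apart, and likewise right ends. They occupy at most nine blocks. There are consequently $O(p\cdot pn/\delta)$ keys of type 1.

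*Keys of type 2.* Fix $m=h(C)$, $i=h(D)$ and the power of two $s$ with $s\le|C|<2s$. Since $|C|\ge|D|/2>4\delta$, we have $s>2\delta$.

Consider the clusters of $H_m$ with sizes in $[s,2s)$. The maximal ones are disjoint, so there are at most $n/s$ of them. Those inside one maximal cluster are too large to be disjoint, so they form a chain.

Fix one chain, and keep only the sets $C$ in it that occur in a division of type 2 with $h(D)=i$. As $C$ increases along the chain, so does $K=\mathrm{cl}_i(C)$. Moreover,

$$|K|\le|D|\le2|C|<4s.$$

Hence the two ends of $C$ in $H_m$ and the two ends of $K$ in $H_i$ each move monotonically, within a range of length at most $4s$. After division by $\delta$ and rounding down, this quadruple of ends takes $O(s/\delta)$ values.

Each value determines $\beta(C)$. It also leaves only $O(1)$ choices for $\beta(D)$, because $K\subseteq D$ and $|D-K|<2\delta$. Summing over the chains gives $O(n/\delta)$ keys for each choice of $(m,i,s)$. There are $O(p^2\log n)$ such choices. ∎

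**LEMMA 4.** *After Lemma 2, in $O(np^2\log^2n)$ time one can construct a sequence containing every division, together with the differences between consecutive terms. The number of terms plus the sum of consecutive distances is $O(np^2\log^2n)$.*

*Proof.* We may assume that a division exists. Let $U_0$ be the set of all divisions. For $t=0,1,\dots$, group $U_t$ by key at scale $2^t$, using radix sorting. Choose one representative from each group and join every other member to it by an edge. Let $U_{t+1}$ be the set of representatives. Once $8\cdot2^t\ge n$, every key is $0$ and one representative remains. The edges then form a spanning tree of $U_0$.

Theorem 2 for $t=0$, and Lemma 3 for $t>0$, give

$$|U_t|=O(np^2\,2^{-t}\log n).$$

An edge added in round $t$ has distance $O(2^t)$, and its differences can be listed in $O(2^t)$ time. Each of the $O(\log n)$ rounds therefore contributes $O(np^2\log n)$ to both the total distance and the time. A depth-first traversal of the spanning tree uses each edge twice and gives the required sequence. ∎

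Following this walk, each of the six pairs $(P,Q)$ in (1) undergoes $O(np^2\log^2n)$ insertions and deletions of single species. This includes the $O(n)$ insertions needed to reach the first division from $(\emptyset,\emptyset)$.

### Updating the weights from the gene trees

In a rooted tree, order the children of each vertex so that the first has the most leaves below it. Edges to the other children are *light*. A path from the root to a leaf has at most $\log_2n$ light edges. Removing the light edges leaves the *heavy paths*, each of which ends at a leaf.

The next lemma is a variant of the recolouring structures of Brodal *et al.* (2004, 2013). We prove the form that we need.

**LEMMA 5.** *After $O(kn\log n)$ preprocessing time, $F(P,Q)$ can be maintained in $O(k\log n)$ time per insertion or deletion of a species in $P$ or $Q$. The sets need not be disjoint.*

*Proof.* We treat each gene tree $G$ separately, ignoring species absent from it and trees with fewer than four leaves. Root $G$ at an internal vertex. Make it binary by inserting *auxiliary* vertices below each vertex with more than two children.

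Consider placing tokens $1,2,3,4$ on distinct leaves, with tokens $1,2$ on members of $P$ and tokens $3,4$ on members of $Q$. A non-auxiliary vertex is a *witness* if the set of tokens below it is exactly $\{1,2\}$ or exactly $\{3,4\}$. The contribution of $G$ to $F(P,Q)$ is the number of placements that have a witness.

For $I\subseteq\{1,2,3,4\}$, let $y_v(I,1)$ count the placements of the tokens of $I$ below $v$ that have a witness in the subtree of $v$. Let $y_v(I,0)$ count those that have none. The vector $y_v$ has 32 entries. The required count is the entry $(\{1,2,3,4\},1)$ at the root.

At a leaf, $y_v$ is determined by membership in $P$ and $Q$. If $v$ has children $u,u'$, then $y_v(I,\phi)$ is the sum of

$$y_u(J,\phi_1)\,y_{u'}(I-J,\phi_2)$$

over all $J\subseteq I$ and all bits $\phi_1,\phi_2$ such that

$$\phi=\phi_1\vee\phi_2\vee\big[v\text{ is non-auxiliary and }I\in\{\{1,2\},\{3,4\}\}\big].$$

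This recurrence is bilinear. On a heavy path $v_1,\dots,v_m$, listed downwards, we therefore have

$$y_{v_1}=M_1M_2\cdots M_{m-1}\,y_{v_m},$$

where the $32\times32$ matrix $M_t$ is computed in constant time from the vector of the light child of $v_t$. Entries of partial products count token placements, so they are at most $n^4$.

Give $M_t$ a weight equal to the number of leaves below that light child, and give the last factor weight one. Store the factors in order in a binary search tree, built by recursively choosing a weighted median. At each node, store the product of the factors in its subtree. A factor of weight $q$, on a path of total weight $q'$, has depth at most $\log_2(q'/q)$. All these trees can be built in $O(n\log n)$ time.

Changing a leaf changes one factor on each heavy path between it and the root. Let the total weights of these paths, from the bottom up, be $n_1,\dots,n_\ell$, and put $n_0=1$. The changed factor on the $j$th path has weight $n_{j-1}$. Recomputing the affected products takes time

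$$O\Big(\sum_{j=1}^{\ell}\big(1+\log(n_j/n_{j-1})\big)\Big)=O(\log n).$$

Summing over the gene trees proves the lemma. ∎

### Updating the weights from tables

For $E\subseteq S$, define the $n\times n$ table

$$\psi_E(a,a')=\sum_{b,b'\in E}w(a,a',b,b').$$

It is symmetric and has zero diagonal.

**LEMMA 6.** *The tables $\psi_E$ for all sides $E$ can be computed in $O((n+k+p)n^\mu\log n)$ time.*

*Proof.* We first compute $w$. Root each gene tree $G$ at an internal vertex, again ignoring trees with fewer than four leaves. Write $\mathrm{cl}(b,b')$ for the leaf set below the LCA of $b$ and $b'$ in $G$.

Four distinct leaves form the displayed quartet tree $aa'|bb'$ exactly when $\mathrm{cl}(a,a')$ avoids $b,b'$ or $\mathrm{cl}(b,b')$ avoids $a,a'$. Both conditions hold exactly when these two leaf sets are disjoint. For a vertex $v$ and distinct leaves $b,b'$ of $G$, put

$$z_G(v;b,b')=2\,[\,b,b'\notin L(v)\,]-[\,L(v)\cap\mathrm{cl}(b,b')=\emptyset\,],$$

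and put $z_G=0$ for all other pairs $b,b'$. Inclusion–exclusion gives, for four distinct leaves of $G$,

$$2\,[\,G\text{ displays }aa'|bb'\,]=z_G(\mathrm{lca}(a,a');b,b')+z_G(\mathrm{lca}(b,b');a,a').\tag{3}$$

Fix a species $a$. Consider the $O(k\log n)$ pairs $(G,e)$ in which $e$ is a light edge of $G$ on the path from the root to $a$. Let $v_e$ and $u_e$ be the upper and lower ends of $e$. Form two matrices.

- The first has rows indexed by species $a'$ and columns by the pairs $(G,e)$. Its entry is $1$ if $a'$ lies below a child of $v_e$ that precedes $u_e$, and $0$ otherwise.
- The second has rows indexed by $(G,e)$ and columns by ordered pairs $(b,b')$. Its entry is $z_G(v_e;b,b')$.

Each entry takes constant time, using depth-first intervals and LCA queries. Denote the entries of the product by $Z(a,a',b,b')$.

For distinct leaves $a,a'$ of $G$, exactly one lies below the later of the two relevant children of their LCA, and the edge to that child is light. Hence

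$$Z(a,a',b,b')+Z(a',a,b,b')=\sum_{G\ni a,a'}z_G(\mathrm{lca}(a,a');b,b').$$

By (3), for distinct species,

$$2w(a,a',b,b')=Z(a,a',b,b')+Z(a',a,b,b')+Z(b,b',a,a')+Z(b',b,a,a').$$

For each $a$, the product splits into $O(1+(k\log n)/n)$ products of an $n\times n$ by an $n\times n^2$ matrix. Thus $w$ is obtained in $O((n+k\log n)n^\mu)$ time.

We now compute the tables. Obtain $\psi_S$ directly, in $O(n^4)$ time. For each heavy path of each guide tree, order the leaves below its top vertex so that every cluster on the path is a prefix. If a prefix $E$ is followed by the species $b$, then

$$\psi_{E\cup\{b\}}-\psi_E=2\sum_{b'\in E}w(\cdot,\cdot,b,b'),$$

$$\psi_{S-E}-\psi_{S-(E\cup\{b\})}=2\sum_{b'\in S-E}w(\cdot,\cdot,b,b').$$

A fixed species $b$ occurs in $O(p\log n)$ of these orders. All its increments come from one product of an $O(p\log n)\times n$ matrix of indicator vectors with the $n\times n^2$ matrix of values $w(a,a',b,b')$, whose rows are indexed by $b'$. Over all $b$, these products take $O((n+p\log n)n^\mu)$ time.

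Finally, accumulate the increments along each order, starting from $\psi_\emptyset=0$ and from $\psi_S$. This gives the tables of all clusters and their complements in a further $O(pn^3\log n)$ time. ∎

### Proofs of the running time bounds

*Proof of Theorem 1.* List the divisions by Lemma 2 and construct the walk of Lemma 4.

For (a), use Lemma 5 for each of the six terms of (1). The $O(np^2\log^2n)$ changes take $O(np^2k\log^3n)$ time. Listing takes $O(np^3)$ time, and the dynamic program takes $O(np^2)$ time.

For (b), listing takes $O(n^2p^2)$ time. Compute the tables of Lemma 6, and evaluate the six terms at the first division in $O(n^2)$ time. Suppose that a step of the walk replaces a pair of sides $(P,Q)$ by $(P',Q')$. First change $P$ into $P'$, one species at a time, keeping $Q$ fixed. For any set $E$ and any $a\notin E$,

$$F(E\cup\{a\},Q)-F(E,Q)=2\sum_{a'\in E}\psi_Q(a,a'),$$

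so each insertion or deletion takes $O(n)$ time. Then change $Q$ into $Q'$ in the same way, using the table of the side $P'$. The whole walk takes $O(n^2p^2\log^2n)$ time, which proves (b).

In default mode, $p=k$. If $k<n$, then $nk^3\le n^2k^2$ and we use (a). If $k\ge n$, the last term of (b) is $O(kn^\mu\log n)$. This proves the bound involving the minimum.

Finally, $\theta\ge2$, so $n^2k^2\le(nk)^\theta$. The identities

$$\frac{\theta-1}{3-\theta}=\frac{\mu-\theta}{\theta-1}=\frac{\mu-1}{2}$$

show that $nk^3\le(nk)^\theta$ when $k\le n^{(\mu-1)/2}$, and that $kn^\mu\le(nk)^\theta$ when $k\ge n^{(\mu-1)/2}$. ∎

*Proof of Theorem 3.* In a gene tree $G$, let $S_{vu}$ be the set of leaves on the $u$ side of the edge $vu$. Let $\alpha_{vu}(P)$ be the number of ordered pairs of distinct species in $P\cap S_{vu}$. The contribution of $G$ to $F(P,Q)$ is

$$\sum_{(v,u)}\alpha_{vu}(P)\alpha_{uv}(Q)-\sum_v\sum_{u\ne u'}\alpha_{vu}(P)\alpha_{vu'}(Q).\tag{4}$$

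Here the first sum is over directed edges, and $u,u'$ in the second are neighbours of $v$. To verify (4), take a displayed quartet tree whose central path has $m$ edges. Each corresponding ordered quadruple is counted $m$ times in the first sum and $m-1$ times in the second. No other quadruple is counted in either.

The inner sum at $v$ equals

$$\Big(\sum_u\alpha_{vu}(P)\Big)\Big(\sum_u\alpha_{vu}(Q)\Big)-\sum_u\alpha_{vu}(P)\alpha_{vu}(Q).$$

Thus $F(P,Q)$ is the inner product of two vectors of length $O(nk)$, one depending only on $P$ and the other only on $Q$. Each vector is computed in $O(nk)$ time. One matrix product gives $F$ on all pairs of sides in $O(\mathrm{MM}(x,nk,x))$ time. A smaller product gives the intersection sizes of all pairs of clusters.

To list the divisions we use additive hashing, as in Yin *et al.* (2019). Assign each species an independent uniform value in $\{1,\dots,x^2\}$, and let $\eta(E)$ be the sum of the values in $E$. With probability at least $1/2$, the function $\eta$ is injective on clusters. Check this by sorting, and repeat until it holds.

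For each pair of clusters $B,C$, binary search finds the only possible cluster $D$ with $\eta(D)=\eta(B)+\eta(C)$. The intersection sizes decide in constant time whether $D$ is the disjoint union of $B$ and $C$. This takes $O(x^2\log x)$ time in total. Equation (1) and the dynamic program complete the algorithm. ∎

## 4 DISCUSSION AND CONCLUSIONS

The algorithms above optimize ASTRAL's score over ASTRAL's search space. The statistical consistency theorem of Mirarab *et al.* (2014) therefore applies to their output unchanged. Enlargements of the search space are covered by Theorem 1 when they are supplied as additional guide trees. They are covered by Theorem 3 whenever they keep $x=O(nk)$, as ASTRAL-III does.

Some gaps remain in default mode. For $2\le k\le n$, Theorem 2 shows that any algorithm that weighs every allowed tripartition needs $\Omega(nk^2)$ time in the worst case. Our bound is larger by a factor of $k\log^3n$, and we prove no such lower bound for other algorithms. Our running time is quadratic in $nk$, up to logarithmic factors, unless $n<k<n^{\mu-2}$. With the most recent exponent, this exceptional range lies within $n<k<n^{1.13}$. At the other extreme, when $k$ exceeds about $n^{6.3}$, the Kane–Tao count combined with an $O(n^2)$-time evaluation of each weight gives a smaller bound on the cost of weighing than our $n^2k^2$.

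We have not implemented the algorithms. Both algorithms of Theorem 1 store all allowed tripartitions, and the second also stores a table of size $n^4$. The first needs neither that table nor fast matrix multiplication, so it is the natural candidate for datasets with many species. Lemmas 1–4 do not depend on the quartet score. They apply to any dynamic program over the same search space whose weights can be updated quickly when one species moves.

## REFERENCES

Amanov,A., van den Berg,M. and Zuiddam,J. (2026) Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.

Arasti,S. and Mirarab,S. (2023) Optimal subtree prune and regraft for quartet score in sub-quadratic time. In: *Proceedings of WABI 2023*, LIPIcs, Article 4.

Bender,M.A. and Farach-Colton,M. (2000) The LCA problem revisited. In: *Proceedings of LATIN 2000*, pp. 88–94.

Björklund,A. and Lingas,A. (2001) Fast Boolean matrix multiplication for highly clustered data. In: *Proceedings of WADS 2001*, pp. 258–263.

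Brodal,G.S. *et al.* (2004) Computing the quartet distance between evolutionary trees in time O(n log n). *Algorithmica*, **38**, 377–395.

Brodal,G.S. *et al.* (2013) Efficient algorithms for computing the triplet and quartet distance between trees of arbitrary degree. In: *Proceedings of SODA 2013*, pp. 1814–1832.

Bryant,D. and Steel,M. (2001) Constructing optimal trees from quartets. *J. Algorithms*, **38**, 237–259.

Chiba,N. and Nishizeki,T. (1985) Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, **14**, 210–223.

Day,W.H.E. (1985) Optimal algorithms for comparing trees with labeled leaves. *J. Classif.*, **2**, 7–28.

Han,Y. and Molloy,E.K. (2023) Improving quartet graph construction for scalable and accurate species tree estimation from gene trees. *Genome Res.*, **33**, 1042–1052.

Kane,D. and Tao,T. (2017) A bound on partitioning clusters. *Electron. J. Combin.*, **24**, P2.31.

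Lafond,M. and Scornavacca,C. (2019) On the weighted quartet consensus problem. *Theor. Comput. Sci.*, **769**, 1–17.

Le Gall,F. and Urrutia,F. (2018) Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. In: *Proceedings of SODA 2018*, pp. 1029–1046.

Mirarab,S. *et al.* (2014) ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, **30**, i541–i548.

Mirarab,S. and Warnow,T. (2015) ASTRAL-II: coalescent-based species tree estimation with many hundreds of taxa and thousands of genes. *Bioinformatics*, **31**, i44–i52.

OpenAI (2026) An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Sleator,D.D. and Tarjan,R.E. (1983) A data structure for dynamic trees. *J. Comput. Syst. Sci.*, **26**, 362–391.

Uznański,P. (2026) Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

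Yin,J. *et al.* (2019) ASTRAL-MP: scaling ASTRAL to very large datasets using randomization and parallelization. *Bioinformatics*, **35**, 3961–3969.

Zhang,C. *et al.* (2018) ASTRAL-III: polynomial time species tree reconstruction from partially resolved gene trees. *BMC Bioinformatics*, **19** (Suppl. 6), 153.
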